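\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\rv}{{\bf r}}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\E}{{\bf E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Direct Proof of Concentration for\\
Space-efficient Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Fourier features replace a kernel by an inner product of
$D$-dimensional vectors. The {\em space-efficient feature maps (SFMs)} of
Tabei, Yamanishi and Pagh generate these features from random polynomials
modulo one, and their main theorem bounds the probability of an error of
$\varepsilon$ or more by $2/(\varepsilon^2D)$. Its proof rests on an
independence property of the polynomials, which is stated without proof. We
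give a self-contained proof that needs no independence lemma. It tilts the
polynomial around one input, which keeps one term of the error fixed and
averages all the other terms to zero. The only fact about randomness behind
this step is that a uniform point on a circle stays uniform when it is shifted
or multiplied by a nonzero integer. The proof treats all degrees at once and
gives the original constant.
\end{abstract}

\section{Introduction}
Collections of protein sequences, product reviews and chemical compounds are
often too large for their kernel matrices to be stored. {\em Random Fourier
features (RFFs)}~\cite{Rahimi07} avoid the matrix. They send each input
$\x\in\R^d$ to a vector $\z(\x)\in\R^D$ such that $\z(\x)'\z(\y)$ estimates
the kernel value $k(\x,\y)$. However, the map $\z$ is itself described by
$dD/2$ random numbers, and $d$ can be in the millions when the inputs encode
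strings.

Tabei, Yamanishi and Pagh~\cite{Tabei18} removed this bottleneck with {\em
space-efficient feature maps (SFMs)}. These compute the random numbers on
demand from $d$ polynomials with $t\geq2$ coefficients each. Theorem~1 of their
paper shows that the estimate is still concentrated. The argument has two
layers: the hash values are asserted to be $t$-wise independent, and
independence is then used in a second-moment calculation. A complete proof
along these lines has to supply the first layer, at least for pairs.

\begin{table*}[t]
\caption{Summary of proofs of the concentration bound.}
\label{tab:proofs}
\centering
\begin{tabular}{r||c|c|c}
 & {\bf Distribution to be determined} & {\bf Higher coefficients} &
 {\bf Cross terms} \\
\hline
Tabei et al.~\cite{Tabei18} & $t$ hash values jointly (asserted) &
 part of the assertion & by independence \\
Two-point route~\cite{Sugita00,Thorup15} & two hash values jointly &
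 conditioned on & by independence \\
\hline\hline
This paper & one hash value & no separate step & by one translation
\end{tabular}
\end{table*}

\smallskip
{\em Contribution}. We prove the theorem without the first layer. The idea is
to add the linear function $j\mapsto(j-i)u$ to the random polynomial. This
(i)~preserves its distribution, (ii)~keeps the $i$-th term of the error fixed,
and (iii)~makes every other term vanish on average over $u$. The second moment
follows in one line. The proof has the following properties:
\begin{enumerate}
\item {\bf No independence lemma:} it never determines the joint distribution
of two or more hash values.
\item {\bf Self-containment:} it uses only Fubini's theorem, Markov's
inequality and one observation about the circle, which we prove.
\item {\bf Full strength:} it gives the bound $2/(\varepsilon^2D)$ for every
$t\geq2$, under the original hypotheses.
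\end{enumerate}
The earlier argument is already short, and ours is also a second-moment
argument. The simplification is the removal of its one lemma, together with
the steps needed to apply it.

\section{Related Work}
We review the routes to the theorem, which are compared in
Table~\ref{tab:proofs}.

{\em Two-point sampling}, the use of pairwise independent points $a_0+ia_1$
with Chebyshev's inequality, was analyzed over finite fields by Chor and
Goldreich~\cite{Chor89}. Its analogue modulo one is the {\em random Weyl
sampling} of Sugita and Takanobu~\cite{Sugita00,Sugita11}. This is the closest
earlier work, since an SFM with $t=2$ is random Weyl sampling applied to the
RFF integral. Owen~\cite{Owen09} studies a related construction from sums
modulo one.

{\em Multiply-shift hashing}, due to Dietzfelbinger~\cite{Dietzfelbinger96},
is the analogue for machine words. Thorup~\cite[Theorem~3.4 and
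Lemma~3.2]{Thorup15} gives short proofs of its pairwise independence and of the
resulting concentration.

The simplest complete proof for SFMs that we can assemble from this literature
is as follows: (i)~condition on all coefficients of degree two and higher;
(ii)~show that $a_0+ia_1$ and the increment $(j-i)a_1$ are uniform and
independent; (iii)~deduce that the hash values at $i$ and $j$ are independent;
(iv)~factor the cross terms of the second moment; (v)~apply Markov's
inequality. We replace (i)--(iv) by the single identity~\eqref{eq:key} below.
The symmetry behind this identity is the one that makes two-point sampling
pairwise independent, and we apply it directly to the total error. Adding a
polynomial that vanishes at prescribed inputs is also a familiar device, for
example in privacy proofs for Shamir's secret sharing~\cite{Shamir79}.

Other analyses of RFFs concern different maps. Sutherland and
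Schneider~\cite{Sutherland15} computed the variance for fully independent
features. Mahabadi, Silwal and Wagner~\cite{Mahabadi26} recently proved
near-subgaussian bounds for Fastfood features of radial kernels, a class that
excludes the $L_1$ Laplacian kernel when $d\geq2$.

\section{Space-efficient Feature Maps}\label{sec:sfm}
We work in the setting of~\cite{Tabei18}. A kernel $k$ comes with a
distribution $\D_k$ on $\R^d$ and maps $z_\rv:\R^d\to\R^2$, measurable in
$\rv$, such that for all $\x,\y\in\R^d$
\begin{equation}\label{eq:rff}
\begin{aligned}
\E_{\rv\sim\D_k}[z_\rv(\x)'z_\rv(\y)]&=k(\x,\y),\\
|z_\rv(\x)'z_\rv(\y)|&\leq1 .
\end{aligned}
\end{equation}
The coordinates of $\rv\sim\D_k$ are independent, with a common cumulative
distribution function $F$. The output dimension is $D=2m$ for a positive
integer $m$.

\subsection{Hash functions on the torus}
Let $G=(\R/\Z)^d$, that is, $[0,1)^d$ with addition modulo one. Let
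$Q:G\to\R^d$ apply $F^{-1}(p)=\inf\{s:F(s)\geq p\}$ to each coordinate, with an
arbitrary value at $p=0$. For $0<p<1$ we have $F^{-1}(p)\leq s$ exactly when
$p\leq F(s)$, so $Q(u)\sim\D_k$ for uniform $u\in G$.

We write the $d$ polynomials of~\cite{Tabei18} as one polynomial
\[
f(j)=a_0+ja_1+\dots+j^{t-1}a_{t-1},\qquad j\in\Z,
\]
with coefficient tuple $(a_0,\dots,a_{t-1})$ uniform in $G^t$. The hash
function is $h(j)=Q(f(j))$, and the SFM is
\[
\z(\x)=\tfrac{1}{\sqrt m}\bigl(z_{h(1)}(\x),\dots,z_{h(m)}(\x)\bigr).
\]

We need one observation. For fixed $c\in G$ and any integer $n\neq0$,
\begin{equation}\label{eq:wrap}
u\text{ uniform in }G\ \Longrightarrow\ c+nu\text{ uniform in }G.
\end{equation}
Indeed, the map acts on each coordinate separately, and it winds $[0,1)$ around
the circle exactly $|n|$ times at constant speed. Taking $u=a_0$ and $n=1$
shows that each $f(j)$ is uniform.

\subsection{Concentration bounds}
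The following is Theorem~1 of~\cite{Tabei18}, with the variance of a single
feature made explicit.

\begin{thm}\label{thm:main}
Let $t\geq2$, $\x,\y\in\R^d$ and $\varepsilon>0$, and let $\sigma^2$ be the
variance of $z_\rv(\x)'z_\rv(\y)$ for $\rv\sim\D_k$. Then
\[
\Pr\bigl[|\z(\x)'\z(\y)-k(\x,\y)|\geq\varepsilon\bigr]
\leq\frac{2\sigma^2}{\varepsilon^2D}\leq\frac{2}{\varepsilon^2D}.
\]
\end{thm}

\paragraph*{Proof}
Put
\begin{align*}
g(u)&=z_{Q(u)}(\x)'z_{Q(u)}(\y)-k(\x,\y),\\
S(f)&=g(f(1))+\dots+g(f(m)).
\end{align*}
The error is $S(f)/m$. By~\eqref{eq:rff}, $g$ is bounded and has mean $0$ and
mean square $\sigma^2\leq1$ on $G$.

Fix $i\in\{1,\dots,m\}$. For $u\in G$, tilt $f$ around $i$:
\[
f_u(j)=f(j)+(j-i)u .
\]
For each fixed $u$ this translates $(a_0,a_1)$ by $(-iu,u)$, so $f_u$ is
distributed like $f$. Moreover $f_u(i)=f(i)$, while by~\eqref{eq:wrap} every
term $g(f_u(j))$ with $j\neq i$ has mean zero over uniform $u$. Replacing $f$
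by $f_u$ and averaging over $u$ (Fubini) therefore gives
\begin{equation}\label{eq:key}
\begin{aligned}
\E_f[g(f(i))\,S(f)]&=\E_f\bigl[g(f(i))\,\E_uS(f_u)\bigr]\\
&=\E_f[g(f(i))^2]=\sigma^2 .
\end{aligned}
\end{equation}
Summing over $i$ yields $\E[S(f)^2]=m\sigma^2$. By Markov's inequality,
\[
\Pr[S(f)^2\geq\varepsilon^2m^2]\leq\frac{\sigma^2}{\varepsilon^2m}
=\frac{2\sigma^2}{\varepsilon^2D}. \qquad\blacksquare
\]

The polynomials are introduced in~\cite{Tabei18} as a concrete instance of a
$t$-wise independent family with marginals $\D_k$. If the theorem is read as a
statement about any such family, then independence is a hypothesis and no tilt
is needed. The terms $X_j=z_{h(j)}(\x)'z_{h(j)}(\y)-k(\x,\y)$ satisfy
$\E[X_iX_j]=\E[X_i]\,\E[X_j]=0$ for $j\neq i$. Hence
$\E[X_i\sum_jX_j]=\sigma^2$, and the last two sentences of the proof apply.

\section{Application to Alignment Kernels}\label{sec:kernel}
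The proof is now complete. This section relates it to the kernel and the
implementation used in~\cite{Tabei18}.

\subsection{Laplacian kernels}
Strings are first embedded in $\R^d$ by edit sensitive
parsing~\cite{Cormode07}, and SFMs are then applied to
$k(\x,\y)=\exp(-\|\x-\y\|_1/\beta)$ with $\beta>0$. Here
$z_\rv(\x)=(\cos\rv'\x,\sin\rv'\x)$, and the coordinates of $\rv$ are Cauchy
variables with characteristic function $s\mapsto e^{-|s|/\beta}$.

Let $\theta=\rv'(\x-\y)$. Then $z_\rv(\x)'z_\rv(\y)=\cos\theta$. Multiplying
the characteristic functions gives $\E[\cos\theta]=k(\x,\y)$, which
verifies~\eqref{eq:rff}, and also $\E[\cos2\theta]=k(\x,\y)^2$. From
$\cos^2\theta=(1+\cos2\theta)/2$ we get $\sigma^2=(1-k(\x,\y)^2)/2$, an
instance of the variance formula in~\cite{Sutherland15}. Thus
\[
\Pr\bigl[|\z(\x)'\z(\y)-k(\x,\y)|\geq\varepsilon\bigr]
\leq\frac{1-k(\x,\y)^2}{\varepsilon^2D},
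\]
which is at most half the general bound. This concerns the kernel of the
embedded vectors and does not include the distortion of the string embedding.

\subsection{Hashing with machine words}
Algorithm~1 of~\cite{Tabei18} takes $t=2$, replaces $G$ by $(\Z/2^{64}\Z)^d$,
and uses a function $Q$ that reads only the top $32$ bits of each coordinate.
Let $Q:G\to\R^d$ be any such function and let $m\leq2^{32}$. Write
$\tilde k(\x,\y)$ for the mean of $z_{Q(u)}(\x)'z_{Q(u)}(\y)$ over uniform $u$,
and define $g$ with $\tilde k$ in place of $k$.

Translations still preserve the uniform distribution, so it remains to check
that $\E_u[g(c+nu)]=0$ for $0<|n|<2^{32}$. Write $n=2^sb$ with $b$ odd and
$s<32$. Since $b$ is invertible modulo $2^{64}$, each coordinate of $c+nu$ is
uniform in a residue class modulo $2^s$. Its top $32$ bits are therefore
uniform, as required. The same proof now gives
\[
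\Pr\bigl[|\z(\x)'\z(\y)-\tilde k(\x,\y)|\geq\varepsilon\bigr]
\leq\frac{2}{\varepsilon^2D},
\]
without the independence theorem for multiply-shift hashing. The
discretization bias $\tilde k-k$, which we do not estimate, is the same as for
fully independent $32$-bit samples.

\section{Conclusion}
We have proved the concentration bound for SFMs from one translation of the
polynomial's coefficients, with no lemma on the independence of hash values
(Section~\ref{sec:sfm}). The argument is the same for every $t\geq2$, and it
carries over to $64$-bit hashing with the discretized kernel
(Section~\ref{sec:kernel}).

\begin{thebibliography}{99}
\bibitem{Chor89} B.~Chor and O.~Goldreich, ``On the power of two-point based
sampling,'' {\em J. Complexity}, vol.~5, pp.~96--106, 1989.
\bibitem{Cormode07} G.~Cormode and S.~Muthukrishnan, ``The string edit
distance matching problem with moves,'' {\em ACM Trans. Algorithms}, vol.~3,
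no.~1, 2007.
\bibitem{Dietzfelbinger96} M.~Dietzfelbinger, ``Universal hashing and $k$-wise
independent random variables via integer arithmetic without primes,'' in
{\em Proc. STACS}, 1996.
\bibitem{Mahabadi26} S.~Mahabadi, S.~Silwal, and T.~Wagner, ``Random Fourier
features in near-linear time,'' arXiv:2610.14751, 2026.
\bibitem{Owen09} A.~B. Owen, ``Recycling physical random numbers,''
{\em Electron. J. Stat.}, vol.~3, pp.~1531--1541, 2009.
\bibitem{Rahimi07} A.~Rahimi and B.~Recht, ``Random features for large-scale
kernel machines,'' in {\em Proc. NIPS}, 2007.
\bibitem{Shamir79} A.~Shamir, ``How to share a secret,'' {\em Commun. ACM},
vol.~22, pp.~612--613, 1979.
\bibitem{Sugita11} H.~Sugita, {\em Monte Carlo Method, Random Number, and
Pseudorandom Number}, MSJ Memoirs, vol.~25, 2011.
\bibitem{Sugita00} H.~Sugita and S.~Takanobu, ``Random Weyl sampling for
robust numerical integration of complicated functions,'' {\em Monte Carlo
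Methods Appl.}, vol.~6, pp.~27--48, 2000.
\bibitem{Sutherland15} D.~J. Sutherland and J.~Schneider, ``On the error of
random Fourier features,'' in {\em Proc. UAI}, 2015, arXiv:1506.02785.
\bibitem{Tabei18} Y.~Tabei, Y.~Yamanishi, and R.~Pagh, ``Space-efficient
feature maps for string alignment kernels,'' arXiv:1802.06382, 2018.
\bibitem{Thorup15} M.~Thorup, ``High speed hashing for integers and strings,''
arXiv:1504.06804, version of May 2019.
\end{thebibliography}

\end{document}
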